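\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}

\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\pr}{\mathrm{Pr}}

\title{Minimax Debiased Inference for Sparse Regression Models with Arbitrary Bounded Designs Based on Tempered Profiling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy attainable by debiasing a high-dimensional regression has mostly been studied one model at a time, through an orthogonal score. We give a single formula for models in which the conditional density of the response lies in a known convex set determined by finitely many sparse linear indices. These include regular and nonregular likelihood models and conditional moment restrictions. The formula uses a Hellinger distance between tempered mixtures in the model without covariates. The sparsity $s$ and the dimension $p$ enter only through the temperature $1/(s\log p)$. Up to constants, and in the worst case over bounded designs, the formula determines the minimax risk for the mean of a function of the indices, and it determines when two values of a coefficient can be told apart. We assume H\"older continuity in the indices, $p\ge n^{\zeta}$ and $s\le\min(n,p^{1/2-\zeta})$ for some $\zeta>0$, and either bounded likelihood ratios or $\log p\gg(\log n)^2$. The optimal estimator is a central difference of a tempered profile function. It needs no score, Hessian or initial estimator, but its cost is exponential in $s\log p$. As consequences, smooth and strongly concave $M$-estimation with $e^d$ candidate parameters admits the rate $n^{-1/2}+d/n$ with no structure on the debiasing direction, and in regular likelihood models with finitely many outcomes, root-$n$ testing is possible either exactly when $s\log p=O(n^{1/2})$ or whenever $s\log p=o(n)$.
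\end{abstract}

\section{Introduction}
\label{sec:intro}

Regularized estimators of a high-dimensional regression function are too biased to be plugged into a confidence interval. Debiasing removes the leading part of this bias. In a linear model with $n$ observations, $p$ covariates and $s$ nonzero coefficients, the full vector is estimated with error of order $(s\log p/n)^{1/2}$, whereas a debiased coefficient has error of order $n^{-1/2}+s\log p/n$ \citep{zz14,vdg14,jm14}. \citet{cg17} showed that this order cannot be improved when the design covariance is unknown and $s$ is well below $p^{1/2}$. To our knowledge, there is no general rule that says how much of the bias can be removed in other models.

Most extensions start from a Neyman orthogonal score and estimate the projection that appears in it \citep{nl17,dml18,vdl25}. For linear functionals of a regression function, balancing weights can replace a consistent estimator of the projection \citep{jm14,aiw18}. \citet{gu26} recently carried this out for general learners, with a matching lower bound in the partially linear model; see also \citet{hs26}. Nonsmooth losses have been treated separately, under sufficient conditions tailored to each loss \citep{bck19,feng24}. The general lower bounds of \citet{bkw26} and \citet{js25} take the errors of given nuisance estimators as inputs, so they do not determine the risk of a sparse model. All of these analyses rest on an expansion of a score.

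\citet{deng25} proposed to avoid model-specific derivations by taking finite differences of a profiled objective function. Their theory assumes a twice differentiable loss, a smooth profile path, and constrained fits that follow this path at rate $o_p(n^{-1/4})$. Their proposal raises a broader question: is there one profiling procedure that removes as much bias as any method can, whatever the model, and what error is left? For linear functionals on convex models, the corresponding question is settled by a Hellinger or similar modulus of continuity \citep{dl91,jn09,pw19}. A sparse model is not convex. After discretization it is a union of about $e^d$ convex models, with $d$ of order $s\log p$. The general bounds for such unions \citep{cl04,gjn15,jn20} lose a factor of $d$ in the sample size. In a regular problem they give $(d/n)^{1/2}$, which is the rate before debiasing.

We answer the question for models in which the conditional density of the response lies in a convex set determined by the value of an unknown function. First, for any finite class of such functions, we construct an estimator from a central difference of a tempered profile function and bound its error in finite samples (Theorem~\ref{thm:upper}). Features of the distribution that vary within the convex sets, such as a propensity score or an error density, may depend on the covariates arbitrarily and need not be estimable. Second, for sparse linear indices and the worst bounded design, we show that the bound is sharp up to constants, both for estimating an average (Theorem~\ref{thm:average}) and for testing two values of a coefficient (Theorem~\ref{thm:test}). This requires H\"older continuity in the indices, $p$ at least a power of $n$, $s$ at most $n$ and polynomially below $p^{1/2}$, and either bounded likelihood ratios or $\log p\gg(\log n)^2$. No differentiability is needed. Third, the formula contains no covariates, and short calculations with it give rates for general $M$-estimation, discrete outcomes, one-sided errors and treatment rules.

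Several ingredients come from elsewhere. The tempered mixture is the integrand of the random coding function of \citet{gal65}, and related two-parameter quantities occur in converse bounds for soft covering \citep{lly25}. Choosing a criterion at each step by a minimax argument and combining it with exponential weights follows exploration by optimization in online learning \citep{ls20,foster22}. Coverage is proved by the usual supermartingale argument \citep{ramdas23}. The lower bound uses the soft covering argument of \citet{hv93} and \citet{hay06}, and the second moment method for sparse alternatives \citep{itv10}. Our contribution is the resulting estimator and the matching bounds.

Section~\ref{sec:method} describes the model and the procedure. Section~\ref{sec:theory} states the conditions and the main theorems. Section~\ref{sec:cases} works through four examples, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material that follows the references.

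\section{Methods}
\label{sec:method}

Let $\bZ_i=(\bX_i,W_i)$, $i=1,\dots,n$, be independent copies of $\bZ=(\bX,W)\sim P$. The vector $\bX$ holds the high-dimensional covariates, and $W$ holds everything else, such as the outcome and the treatment. A \emph{local model} assigns to each $u$ in a set $\cU$ a known convex set $\cQ(u)$ of densities for $W$ with respect to a $\sigma$-finite measure $\nu$. We assume that, for an unknown function $f_0$ in a class $\cF$,
\begin{equation}\label{eq:model}
\text{the conditional density of $W$ given $\bX$ belongs to } \cQ\{f_0(\bX)\}.
\end{equation}
Which member of this set occurs may depend on $\bX$ in any way. For a known real function $T$ on $\cU$, the parameter of interest is $\theta_0=PT\{f_0(\bX)\}$. We write $\fF_n(f)=n^{-1}\sum_iT\{f(\bX_i)\}$.

As an illustration, let $W=(A,Y)$ consist of a binary treatment and a binary outcome. Let $\cQ(u_0,u_1)$ be the set of laws with $E(Y\mid A=j)=u_j$ and $1/4\le\pr(A=1)\le3/4$. Then $f_0$ is the pair of outcome regressions, the propensity score is unspecified, and $T(u)=u_1-u_0$ gives the average treatment effect. In a likelihood model, $\cQ(u)$ is a single density. A conditional moment restriction also defines a convex set. So does the requirement that $u$ maximize the expectation of a given criterion, whatever the criterion is. A regression coefficient is a coordinate of $f_0$ that does not vary with $\bX$.

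The procedure depends on a discrepancy between mixtures in the local model. An \emph{atom} is a pair $(u,q)$ with $q\in\cQ(u)$, and a \emph{mixing distribution} $\pi$ is a finitely supported distribution on atoms. For a temperature $\lambda\in(0,1]$, define
\begin{equation}\label{eq:delta}
G_\pi(w)=\bigl\{E_\pi\, q(w)^{1/(1+\lambda)}\bigr\}^{1+\lambda},\qquad
\Delta_\lambda(\pi_+,\pi_-)=2-2\int (G_{\pi_+}G_{\pi_-})^{1/2}\,d\nu .
\end{equation}
For two point masses, $\Delta_\lambda$ is the squared Hellinger distance $H^2(q,q')=\int(\sqrt q-\sqrt{q'})^2d\nu$. Let $D(\pi_+,\pi_-)=E_{\pi_+}T(u)-E_{\pi_-}T(u)$, and set
\begin{equation}\label{eq:rate}
b_\lambda(h)=\sup_{\pi_+,\pi_-}\Bigl\{D(\pi_+,\pi_-)-\frac{\Delta_\lambda(\pi_+,\pi_-)}{h}\Bigr\},\qquad
R_n(\lambda)=\inf_{h>0}\Bigl\{b_\lambda(h)+\frac1{nh}\Bigr\}.
\end{equation}
Thus $R_n(\lambda)$ is the least concave majorant of $x\mapsto\sup\{D:\Delta_\lambda\le x\}$, evaluated at $x=1/n$.

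We start from the Lagrangian form of profiling. If $h\fF_n(f)$ is added to an empirical criterion and $f$ is maximized out, then a difference quotient in $h$ of the maximum estimates the parameter. We make two changes. The maximum is replaced by a soft maximum at temperature $\lambda$, and the criterion for observation $i$ is chosen after $\bX_i$ and the earlier observations have been seen.

Suppose that $\cF$ is finite, and fix $h>0$. For each sign $\sigma\in\{+,-\}$ we keep a running total $S_i^\sigma(f)$, with $S_0^\sigma(f)=0$. At step $i$, let $\mu^\sigma$ be the probability vector on $\cF$ proportional to $\exp\{S^\sigma_{i-1}(f)/\lambda\}$. We choose functions $m_i^\sigma(w,f)$ such that
\begin{equation}\label{eq:valid}
\int e^{-m_i^\sigma(w,f)}q(w)\,d\nu(w)\le1\quad\text{for all }\sigma,\ f\text{ and }q\in\cQ\{f(\bX_i)\},
\end{equation}
and, for all $w$,
\begin{equation}\label{eq:growth}
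\sum_{\sigma}\lambda\log\sum_f\mu^\sigma(f)\exp\left[\frac{m_i^\sigma(w,f)+\sigma hT\{f(\bX_i)\}}{\lambda}\right]\le hb_\lambda(h)+\frac1n .
\end{equation}
Both constraints are convex in the functions $m_i^\sigma$. The first keeps the accumulated criterion at the true function from becoming very negative. The second limits the growth of the sum of the two profile functions, whatever value $W_i$ takes. Algorithm~\ref{alg} gives the complete procedure.

\begin{algorithm}[!htb]
\KwIn{Data $\bZ_1,\dots,\bZ_n$, a finite class $\cF$, temperature $\lambda$, step size $h$}
\KwOut{Estimator $\widetilde\theta_n$}
\For{$i=1,\dots,n$}{
Without using $W_i$, find functions $m_i^\sigma$ that satisfy \eqref{eq:valid} and \eqref{eq:growth}\;
$S_i^\sigma(f)\leftarrow S_{i-1}^\sigma(f)+m_i^\sigma(W_i,f)+\sigma hT\{f(\bX_i)\}$ for all $\sigma$ and $f$\;
}
Profile out $f$: $A_n^\sigma\leftarrow(\lambda/n)\log\sum_f\exp\{S_n^\sigma(f)/\lambda\}$\;
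Take the central difference: $\widetilde\theta_n\leftarrow(A_n^+-A_n^-)/(2h)$\;
\caption{Tempered Profile Estimation}\label{alg}
\end{algorithm}

The same recursion gives a test. For nonempty sets $\cU_+,\cU_-\subset\cU$, let
\begin{equation}\label{eq:kappa}
\kappa_\lambda(\cU_+,\cU_-)=\inf\{\Delta_\lambda(\pi_+,\pi_-):\ \pi_\sigma(u\in\cU_\sigma)=1\text{ for both signs}\}.
\end{equation}
Let $\cF_\sigma\subset\cF$ be a nonempty set of functions with values in $\cU_\sigma$. We run the recursion with $h=0$, using only $\cF_\sigma$ for the sign $\sigma$, and with $-\kappa_\lambda(\cU_+,\cU_-)$ in place of $hb_\lambda(h)$ in \eqref{eq:growth}. The test selects the sign with the larger $A_n^\sigma$, breaking ties in a fixed way.

\section{Theoretical Properties}
\label{sec:theory}

\subsection{Finite-Sample Validity}

The upper bound uses two conditions.

\begin{condition}\label{c:convex}
Each $\cQ(u)$ is a nonempty convex set of probability densities, and $T$ is bounded.
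\end{condition}

\begin{condition}\label{c:finite}
The class $\cF$ is finite, and its members are measurable with countable range.
\end{condition}

The countable range serves only to make the algorithm measurable. Infinite classes are handled below by discretization.

\begin{lemma}\label{lem:feasible}
Under Conditions \ref{c:convex} and \ref{c:finite}, the constraints \eqref{eq:valid} and \eqref{eq:growth} have a solution at every step, both for the estimator and for the test. The solution can be chosen as a measurable function of $w$, $\bX_i$ and the earlier observations.
\end{lemma}

\begin{theorem}\label{thm:upper}
Assume Conditions \ref{c:convex} and \ref{c:finite}. Let $f_0\in\cF$, and suppose that for each $i$ the conditional density of $W_i$ given $\bX_i,\bZ_1,\dots,\bZ_{i-1}$ belongs to $\cQ\{f_0(\bX_i)\}$.
\begin{enumerate}
\item[(a)] For every $z>0$, with probability at least $1-2e^{-z}$,
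\[
|\widetilde\theta_n-\fF_n(f_0)|\le\frac{A_n^++A_n^-}{2h}+\frac{z}{nh}
\le\frac{b_\lambda(h)}2+\frac{\lambda\log|\cF|+z+1/2}{nh}.
\]
\item[(b)] If $f_0\in\cF_\sigma$, the test selects the other sign with probability at most
\[
\exp\bigl[\lambda\log|\cF|+\{1-n\kappa_\lambda(\cU_+,\cU_-)\}/2\bigr].
\]
\end{enumerate}
\end{theorem}

The proofs are in Supplementary Materials A and B. The middle expression in (a) is observable, so it is the half-width of a confidence interval for $\fF_n(f_0)$. The covariates may be random, fixed or chosen adaptively. The size of the class appears only through $\lambda\log|\cF|$. If $\log|\cF|\le d$ and $\lambda=1/d$, a suitable $h$ therefore gives an error of order $R_n(1/d)$.

\subsection{Minimax Optimality}

We now fix $r$ and let $\cU\subset[-1,1]^r$. The sparse model $\cP(s,p)$ consists of the pairs $(P,f_0)$ that satisfy \eqref{eq:model} with
\[
f_0(\bX)=\bbeta^\top\bX\in\cU\quad\text{and}\quad\bX\in[-1,1]^p\quad\text{almost surely},
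\]
where $\bbeta\in[-1,1]^{p\times r}$ has at most $s$ nonzero entries in each column. The distribution of $\bX$ is otherwise arbitrary. Link functions are part of the local model. The local model and $T$ are fixed, while $s$ and $p$ depend on $n$.

\begin{condition}\label{c:holder}
There are constants $K\ge1$ and $\gamma>0$ such that, for all $u,u'\in\cU$, we have $|T(u)-T(u')|\le K\|u-u'\|_\infty^\gamma$, and every member of $\cQ(u)$ is within $L_1(\nu)$ distance $K\|u-u'\|_\infty^\gamma$ of some member of $\cQ(u')$.
\end{condition}

\begin{condition}\label{c:dim}
For a constant $\zeta>0$, $p\ge n^\zeta$ and $1\le s\le\min(n,p^{1/2-\zeta})$. In addition, either (a) $q\le Kq'$ for all densities $q,q'$ in the local model, or (b) $\log p/(\log n)^2\to\infty$.
\end{condition}

Condition~\ref{c:holder} is used only for rounding, and any exponent $\gamma$ will do. A restriction of $s$ to values below $p^{1/2}$ also appears in the lower bound of \citet{cg17}. Under Condition~\ref{c:dim}(b), the densities need not have a common support. Below, $c$ and $C$ denote positive constants that do not depend on $n$, $s$ or $p$.

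\begin{theorem}\label{thm:average}
Assume Conditions \ref{c:convex}, \ref{c:holder} and \ref{c:dim}, and suppose that $T$ is not constant. With $\lambda=1/(s\log p)$ and for all large $n$,
\[
c\{n^{-1/2}+R_n(\lambda)\}\le\inf_{\widehat\theta}\sup_{\cP(s,p)}E|\widehat\theta-\theta_0|\le C\{n^{-1/2}+R_n(\lambda)\}.
\]
The same bounds hold for the smallest worst-case expected length of an interval that has 95\% coverage throughout $\cP(s,p)$. The upper bound is attained by Algorithm~\ref{alg} on a discretized class, with its output truncated to $[\inf T,\sup T]$.
\end{theorem}

A coefficient is known to be the same for all subjects, which can make it easier to estimate than an average. The next theorem accounts for this.

\begin{theorem}\label{thm:test}
Assume Conditions \ref{c:convex}, \ref{c:holder} and \ref{c:dim}, and let $\lambda=1/(s\log p)$. In $\cP(s,p)$, consider testing $f_0(\bX)\in\cU_-$ almost surely against $f_0(\bX)\in\cU_+$ almost surely, and write $\kappa=\kappa_\lambda(\cU_+,\cU_-)$. The following hold for all large $n$, uniformly in $\cU_+$ and $\cU_-$.
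\begin{enumerate}
\item[(a)] Some test has both error probabilities at most $Ce^{-n\kappa/2}+1/n$.
\item[(b)] If $n\kappa\le c$, the two worst-case error probabilities of every test sum to at least $0.9$.
\end{enumerate}
\end{theorem}

Suppose that $\cU=\Theta\times\mathcal E$ with $\Theta\subset[-1,1]$, and write $u=(\theta,\eta)$. The \emph{coefficient model} is the part of $\cP(s,p)$ in which the first index equals a constant $\theta$, for instance through an intercept. Put $\kappa_\lambda(\theta,\theta')=\kappa_\lambda(\{\theta\}\times\mathcal E,\{\theta'\}\times\mathcal E)$ and $\Omega_\lambda(x)=\sup\{|\theta-\theta'|:\kappa_\lambda(\theta,\theta')\le x\}$. In this generality, our passage from tests to an estimator loses a logarithm.

\begin{corollary}\label{cor:coef}
In the coefficient model, under the conditions of Theorem~\ref{thm:test} and for all large $n$, some estimator is within $2\Omega_\lambda(C\log n/n)$ of $\theta$ with probability at least $1-2/n$ under every law. Every estimator errs by at least $\Omega_\lambda(c/n)/3$ with probability at least $0.45$ under some law.
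\end{corollary}

The following lemma interprets the formula and is our main tool for evaluating it. Let $\bar q_\pi=E_\pi q$ be the ordinary mixture. Define $V(\pi)=E_\pi H^2(q,\bar q_\pi)$, and let $I(\pi)=E_\pi\int q\log(q/\bar q_\pi)\,d\nu$ be the mutual information between the atom and $W$. We use the subscripts $\pm$ for these quantities under $\pi_\pm$.

\begin{lemma}\label{lem:compare}
For all $\lambda\in(0,1]$ and all mixing distributions,
\[
\tfrac15\{H^2(\bar q_+,\bar q_-)+\lambda(V_++V_-)\}\le\Delta_\lambda(\pi_+,\pi_-)\le4\{H^2(\bar q_+,\bar q_-)+\lambda(I_++I_-)\}.
\]
\end{lemma}

With bounded likelihood ratios, $V$ and $I$ have the same order. Then $\Delta_\lambda\lesssim1/n$ means that the two mixtures are within Hellinger distance of order $n^{-1/2}$, and that the mixing variable carries information at most of order $s\log p/n$ about $W$. In this sense, a sparse regression function costs as much as an unmeasured covariate carrying that much information. Lemma~\ref{lem:compare} is proved in Supplementary Material C, and the other results of this subsection in Supplementary Material D.

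\section{Case Studies}
\label{sec:cases}

The four propositions below are proved in Supplementary Material E.

\subsection{General $M$-Estimation}

We first take the setting of \citet{deng25}, where no regression model has to be correct. Let $\mathcal O$ be an open convex subset of a Hilbert space, and let $\mathcal D$ be a known convex set of densities for $\bZ$. For a criterion $m$, write $M_q(f)=\int m(z,f)q(z)\,d\nu(z)$. The target is $\fF(f_0)$, where $f_0\in\mathcal O$ maximizes $M_q$ at the true density.

\begin{condition}\label{c:m}
There are constants $K\ge1$ and $0<\gamma_2\le\gamma_1\le1$ such that, for all $q,q'\in\mathcal D$ and $f,f'\in\mathcal O$, the function $M_q$ is twice Fr\'echet differentiable, the spectrum of $-\nabla^2M_q(f)$ lies in $[1/K,K]$, and
\begin{align*}
\|\nabla M_q(f)-\nabla M_{q'}(f)\|&\le KH(q,q')^{\gamma_1},\\
\|\nabla^2M_q(f)-\nabla^2M_{q'}(f')\|&\le K\{H(q,q')^{\gamma_2}+\|f-f'\|\}.
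\end{align*}
The gradient of $\fF$ is bounded by $K$ and is $K$-Lipschitz on $\mathcal O$.
\end{condition}

\begin{proposition}\label{prop:m}
Assume Condition~\ref{c:m}. Suppose that the true density lies in $\mathcal D$, and that $f_0$ is within a known distance $\varepsilon\le1$ of a known finite set $\cF\subset\mathcal O$ with $\log|\cF|\le d$, where $d\ge1$. Then Algorithm~\ref{alg}, with $\lambda=1/d$ and a suitable local model and step size, satisfies
\[
E|\widetilde\theta_n-\fF(f_0)|\le C\{n^{-\gamma_1/2}+(d/n)^{(\gamma_1+\gamma_2)/2}+\varepsilon\},
\]
where $C$ depends only on $K$.
\end{proposition}

Only the population criterion has to be differentiable. Suppose that $m$ itself can be differentiated twice under the integral, and that its first two derivatives along unit directions have uniformly bounded second moments. Then the Hellinger bounds hold with $\gamma_1=\gamma_2=1$, because $|\int g(q-q')|\le H(q,q')\{2\int g^2(q+q')\}^{1/2}$. The rate becomes $n^{-1/2}+d/n+\varepsilon$, which has the form found by \citet{gu26} for the partially linear model. For an $s$-sparse vector in a bounded set, we can take $\varepsilon=1/n$ and $d=Cs\log(np)$. Root-$n$ estimation is then possible when $s\log(np)=O(n^{1/2})$. Neither the debiasing direction nor the constrained maximizers along the profile path need to be sparse or estimable.

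\subsection{Logistic and Other Models with Discrete Outcomes}

Consider the coefficient model in which $W$ takes finitely many values, $\Theta$ is a compact interval, $\mathcal E$ is compact and convex, and $\cQ(\theta,\eta)=\{q_{\theta,\eta}\}$. We call the model \emph{regular} if the probability vector $q_{\theta,\eta}$ is positive and twice continuously differentiable near $\cU$, and is one-to-one with nonsingular Fisher information on $\cU$. Fix an interior point $\theta_0$ of $\Theta$, and let $\mathcal V$ be the linear span of $\{q_{\theta_0,\eta}:\eta\in\mathcal E\}$. We say that \emph{root-$n$ testing is possible} if, for some $C$ and all large $n$, $\theta_0$ can be tested against $\theta_0+Cn^{-1/2}$ with both worst-case error probabilities at most $0.05$.

\begin{proposition}\label{prop:dich}
Suppose that the model is regular and Condition~\ref{c:dim} holds.
\begin{enumerate}
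\item[(a)] If $\partial_\theta q_{\theta_0,\eta}\in\mathcal V$ for some $\eta\in\mathcal E$, root-$n$ testing is possible if and only if $s\log p=O(n^{1/2})$.
\item[(b)] Otherwise, root-$n$ testing is possible whenever $s\log p=o(n)$.
\end{enumerate}
\end{proposition}

Over arbitrary bounded designs, no such model has an intermediate threshold like $n^{2/3}$. The vectors orthogonal to $\mathcal V$ are the estimating functions that have mean zero at every nuisance value, as in functional differencing \citep{bon12}. The $n^{1/2}$ barrier can be passed only if, at each $\eta$, one of them is sensitive to $\theta$.

For example, let the dose $A$ be randomized uniformly on $\{1,\dots,k\}$ with $k\ge2$, and let $\pr(Y=1\mid A)=\mathrm{expit}(\theta A+\eta)$ for $(\theta,\eta)\in[-1,1]^2$. If $\theta_0=0$, the members of $\mathcal V$ do not depend on the dose while $\partial_\theta q_{0,\eta}$ does, so (b) applies. If $\theta_0\ne0$, the functions $\mathrm{expit}(\theta_0j+\eta)$, $j=1,\dots,k$, are rational in $e^{-\eta}$ with distinct poles. Together with the constant function, they are linearly independent. Hence $\mathcal V$ contains every vector whose dose marginals are equal, and (a) applies. This holds for every fixed $k$, although a large $k$ leaves room for orthogonality of high order in the sense of \citet{msz18}.

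\subsection{Linear Models with One-Sided Errors}

The formula does not always reduce to an oracle rate plus a higher-order remainder. Let $A$ be a fair coin with values $0$ and $1$, and let $Y=\theta A+\eta+\epsilon$, where $(\theta,\eta)\in[0,1]^2$ and $\epsilon$ is standard exponential and independent of $A$. The support depends on the parameters, and $\theta$ could be estimated at rate $1/n$ if the index were known. Conditions \ref{c:convex} and \ref{c:holder} hold with $T(\theta,\eta)=\theta$ and $\gamma=1$.

\begin{proposition}\label{prop:edge}
If $0<\delta\le\lambda^{1/2}/2$ and $\theta,\theta+\delta\in[0,1]$, then $c\delta\lambda^{1/2}\le\kappa_\lambda(\theta,\theta+\delta)\le C\delta\lambda^{1/2}$.
\end{proposition}

Under Condition~\ref{c:dim}(b) and $s\log p=o(n)$, Theorem~\ref{thm:test} shows that the smallest detectable difference in $\theta$ has order $(s\log p)^{1/2}/n$. The oracle rate is thus unattainable even for $s=1$ and a randomized treatment.

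\subsection{Individualized Treatment Rules}

We return to the binary treatment and outcome of Section~\ref{sec:method}, with $\cU=[1/4,3/4]^2$. The two outcome regressions are sparse and linear, and the propensity score is an arbitrary function with values in $[1/4,3/4]$. Consider a rule that treats a patient with probability $\varphi(x)$ when the true conditional effect is $x$. Its value corresponds to
\[
T(u)=u_0+g(u_1-u_0),\qquad g(x)=x\varphi(x).
\]
Let $\omega_2(g,t)$ be the supremum of $|g(x+y)-2g(x)+g(x-y)|$ over $0\le y\le t$ and $x\pm y\in[-1/2,1/2]$.

\begin{proposition}\label{prop:itr}
Suppose that $g$ is Lipschitz, Condition~\ref{c:dim} holds, and $t=(s\log p/n)^{1/2}\le1$. The minimax risk in Theorem~\ref{thm:average} has order $n^{-1/2}+t^2+\omega_2(g,t)$.
\end{proposition}

If $g$ has a bounded second derivative, the rate is $n^{-1/2}+s\log p/n$. For the optimal rule, $g(x)=\max(x,0)$ and the rate is $(s\log p/n)^{1/2}$. Without further assumptions, the first-order error in the optimal value cannot be removed.

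\section{Discussion}
\label{sec:disc}

A finite difference of a profile function is minimax rate optimal across the models of Theorem~\ref{thm:average}, once the maximum is tempered and the criterion is chosen sequentially. The temperature connects two familiar quantities. For point masses, $\Delta_\lambda$ is the Hellinger distance of the two-point method. As $\lambda\to0$, it becomes the Hellinger distance between ordinary mixtures, and distances of this kind govern problems with an unrestricted nuisance value for each subject \citep{pw19}. Sparse regression corresponds to $\lambda=1/(s\log p)$.

The results have four limitations. First, Algorithm~\ref{alg} carries a weight for every candidate, so its cost is exponential in $s\log p$, and it uses a known bound on $s$. It is a benchmark for computable methods such as that of \citet{deng25}. Second, we obtain rates and finite-sample intervals, but not limiting distributions or efficient constants. Third, the lower bound uses a block design that depends on the local model. For a particular design, such as independent coordinates, or for $s$ above $p^{1/2}$, faster rates may be possible. In particular, the dichotomy in Proposition~\ref{prop:dich} concerns the worst bounded design. Fourth, an infinite-dimensional parameter shared by all subjects, such as a baseline hazard, has to be counted as part of $\cF$ in Theorem~\ref{thm:upper}, and our lower bounds do not cover it.

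\begin{thebibliography}{99}
\small
\bibitem[Athey et al.(2018)]{aiw18} Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{J. R. Statist. Soc. B} 80, 597--623.
\bibitem[Balakrishnan et al.(2026)]{bkw26} Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2026). The fundamental limits of structure-agnostic functional estimation. \emph{Statist. Sci.} 41, 659--670.
\bibitem[Belloni et al.(2019)]{bck19} Belloni, A., Chernozhukov, V. and Kato, K. (2019). Valid post-selection inference in high-dimensional approximately sparse quantile regression models. \emph{J. Amer. Statist. Assoc.} 114, 749--758.
\bibitem[Bonhomme(2012)]{bon12} Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80, 1337--1385.
\bibitem[Cai and Guo(2017)]{cg17} Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45, 615--646.
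\bibitem[Cai and Low(2004)]{cl04} Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Ann. Statist.} 32, 552--576.
\bibitem[Chernozhukov et al.(2018)]{dml18} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.
\bibitem[Deng et al.(2025)]{deng25} Deng, Y., Wang, Y., Gu, Y., Wang, Y. and Zeng, D. (2025). Debiased inference for high-dimensional regression models based on profile M-estimation. arXiv:2512.12003.
\bibitem[DeVore and Lorentz(1993)]{dvl93} DeVore, R. A. and Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer.
\bibitem[Donoho and Liu(1991)]{dl91} Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19, 633--667.
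\bibitem[Feng et al.(2021)]{feng24} Feng, H., Duan, J., Ning, Y. and Zhao, J. (2021). Test of significance for high-dimensional thresholds with application to individualized minimal clinically important difference. arXiv:2108.04306.
\bibitem[Foster et al.(2022)]{foster22} Foster, D. J., Rakhlin, A., Sekhari, A. and Sridharan, K. (2022). On the complexity of adversarial decision making. \emph{Advances in Neural Information Processing Systems} 35.
\bibitem[Gallager(1965)]{gal65} Gallager, R. G. (1965). A simple derivation of the coding theorem and some applications. \emph{IEEE Trans. Inform. Theory} 11, 3--18.
\bibitem[Goldenshluger et al.(2015)]{gjn15} Goldenshluger, A., Juditsky, A. and Nemirovski, A. (2015). Hypothesis testing by convex optimization. \emph{Electron. J. Statist.} 9, 1645--1712.
\bibitem[Gu et al.(2026)]{gu26} Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
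\bibitem[Han and Verd\'u(1993)]{hv93} Han, T. S. and Verd\'u, S. (1993). Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory} 39, 752--772.
\bibitem[Hayashi(2006)]{hay06} Hayashi, M. (2006). General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. \emph{IEEE Trans. Inform. Theory} 52, 1562--1575.
\bibitem[Hu and Simchi-Levi(2026)]{hs26} Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
\bibitem[Ingster et al.(2010)]{itv10} Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Statist.} 4, 1476--1526.
\bibitem[Javanmard and Montanari(2014)]{jm14} Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15, 2869--2909.
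\bibitem[Jin and Syrgkanis(2025)]{js25} Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.
\bibitem[Juditsky and Nemirovski(2009)]{jn09} Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. \emph{Ann. Statist.} 37, 2278--2300.
\bibitem[Juditsky and Nemirovski(2020)]{jn20} Juditsky, A. and Nemirovski, A. (2020). Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. \emph{Inf. Inference} 9, 423--453.
\bibitem[Lattimore and Szepesv\'ari(2020)]{ls20} Lattimore, T. and Szepesv\'ari, C. (2020). Exploration by optimisation in partial monitoring. \emph{Conference on Learning Theory}.
\bibitem[Li et al.(2025)]{lly25} Li, S.-B., Li, K. and Yu, L. (2025). Two-parameter R\'enyi information quantities with applications to privacy amplification and soft covering. Preprint.
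\bibitem[Mackey et al.(2018)]{msz18} Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. \emph{International Conference on Machine Learning}.
\bibitem[Ning and Liu(2017)]{nl17} Ning, Y. and Liu, H. (2017). A general theory of hypothesis tests and confidence regions for sparse high dimensional models. \emph{Ann. Statist.} 45, 158--195.
\bibitem[Polyanskiy and Wu(2019)]{pw19} Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\bibitem[Ramdas et al.(2023)]{ramdas23} Ramdas, A., Gr\"unwald, P., Vovk, V. and Shafer, G. (2023). Game-theoretic statistics and safe anytime-valid inference. \emph{Statist. Sci.} 38, 576--601.
\bibitem[Sion(1958)]{sion58} Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8, 171--176.
\bibitem[van de Geer et al.(2014)]{vdg14} van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.} 42, 1166--1202.
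\bibitem[van der Laan et al.(2025)]{vdl25} van der Laan, L., Carone, M., Bibaut, A., Kallus, N. and Luedtke, A. (2025). Automatic debiased machine learning for functionals of nonparametric M-estimands. arXiv:2501.11868.
\bibitem[Zhang and Zhang(2014)]{zz14} Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Statist. Soc. B} 76, 217--242.
\end{thebibliography}

\section*{Supplementary Material}

Throughout, $a=1/(1+\lambda)\in[1/2,1)$, so that $1-a=a\lambda$. Integrals are with respect to $\nu$.

\subsection*{A. Proof of Lemma \ref{lem:feasible}}

Fix a step $i$. Index the pairs $(\sigma,f)$ in use by $j\in J=J_+\cup J_-$. Write $\mu_j=\mu^\sigma(f)>0$, $\cQ_j=\cQ\{f(\bX_i)\}$ and $c_j=\sigma hT\{f(\bX_i)\}$. Let $v=hb_\lambda(h)$ for the estimator, and $v=-\kappa_\lambda(\cU_+,\cU_-)$ for the test. Densities $q_j\in\cQ_j$ and a distribution $\pi_\sigma$ on $J_\sigma$ together define a mixing distribution. Hence, by \eqref{eq:rate} or \eqref{eq:kappa},
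\begin{equation}\label{eq:v}
E_{\pi_+}c_j+E_{\pi_-}c_j-\Delta_\lambda(\pi_+,\pi_-)\le v .
\end{equation}

\emph{Step 1: a pointwise problem.} Define
\[
\mathcal S=\Bigl\{x\in(0,\infty)^J:\ \sum_\sigma\log\sum_{j\in J_\sigma}\mu_jx_j^{-1/\lambda}\le0\Bigr\}.
\]
This set is convex, because $-\log x_j$ is convex and the logarithm of a sum of exponentials is convex and increasing. For $y\in[0,\infty)^J$, let $N_\sigma(y)=(\sum_{j\in J_\sigma}\mu_j^{1-a}y_j^a)^{1/a}$. If all coordinates of $y$ are positive, set
\[
x_j(y)=(N_{-\sigma}/N_\sigma)^{1/2}\,(\mu_jN_\sigma/y_j)^{1-a},\qquad j\in J_\sigma .
\]
Using $(1-a)/\lambda=a$, we find
\[
\sum_{j\in J_\sigma}\mu_jx_j(y)^{-1/\lambda}=(N_\sigma/N_{-\sigma})^{1/(2\lambda)},\qquad
\sum_{j\in J_\sigma}y_jx_j(y)=(N_+N_-)^{1/2}.
\]
Thus $x(y)\in\mathcal S$ and $\langle y,x(y)\rangle=2\{N_+(y)N_-(y)\}^{1/2}$.

Fix $\varepsilon>0$. For $y$ in the unit simplex and $\delta>0$, we have $\langle y,x(y+\delta\bm1)\rangle\le\langle y+\delta\bm1,x(y+\delta\bm1)\rangle$. By uniform continuity, the right side is at most $2\{N_+(y)N_-(y)\}^{1/2}+\varepsilon$ throughout the simplex when $\delta$ is small. The points $x(y+\delta\bm1)$ form a compact set, whose convex hull $\mathcal S'\subset\mathcal S$ is also compact. By homogeneity, there is a measurable map $x^*:[0,\infty)^J\to\mathcal S'$ with
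\begin{equation}\label{eq:pointwise}
\langle y,x^*(y)\rangle\le2\{N_+(y)N_-(y)\}^{1/2}+\varepsilon\|y\|_1 .
\end{equation}

\emph{Step 2: integration.} Let $\mathcal Y$ be the set of functions $y(w)=\{\alpha_je^{c_j}q_j(w)\}_{j\in J}$, where $\alpha$ is a probability vector on $J$ and $q_j\in\cQ_j$. This set is convex because each $\cQ_j$ is convex. We claim that
\begin{equation}\label{eq:integrated}
\int2\{N_+(y)N_-(y)\}^{1/2}\le e^{v/2}\qquad\text{for all }y\in\mathcal Y .
\end{equation}
Let $\bar\alpha_\sigma=\sum_{j\in J_\sigma}\alpha_j$. If one of these sums is zero, the left side vanishes. Otherwise, put
\[
Z_\sigma=\sum_{j\in J_\sigma}\mu_j^{1-a}\alpha_j^ae^{ac_j},\qquad \pi_\sigma(j)=\mu_j^{1-a}\alpha_j^ae^{ac_j}/Z_\sigma ,
\]
so that $N_\sigma\{y(w)\}=Z_\sigma^{1/a}G_{\pi_\sigma}(w)$. The inequalities of Jensen and H\"older give
\[
Z_\sigma\exp(-aE_{\pi_\sigma}c_j)\le Z_\sigma E_{\pi_\sigma}e^{-ac_j}=\sum_{j\in J_\sigma}\mu_j^{1-a}\alpha_j^a\le\bar\alpha_\sigma^a .
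\]
The left side of \eqref{eq:integrated} is therefore at most
\[
2(\bar\alpha_+\bar\alpha_-)^{1/2}\exp\{(E_{\pi_+}c_j+E_{\pi_-}c_j)/2\}\,\{1-\Delta_\lambda(\pi_+,\pi_-)/2\}.
\]
The claim follows from $2(\bar\alpha_+\bar\alpha_-)^{1/2}\le1$, the inequality $1-t\le e^{-t}$, and \eqref{eq:v}.

\emph{Step 3: minimax.} The set $\mathcal X$ of measurable functions $x(w)$ with values in $\mathcal S'$ is convex, bounded and weak$^*$ closed in $L_\infty(\nu)^J$, hence weak$^*$ compact. By the theorem of \citet{sion58}, the minimum and supremum can be exchanged for a function that is affine and continuous in each argument separately, on a product of convex sets of which the first is compact. With \eqref{eq:pointwise} and \eqref{eq:integrated}, this yields
\[
\min_{x\in\mathcal X}\sup_{y\in\mathcal Y}\int\langle y,x\rangle=\sup_{y\in\mathcal Y}\min_{x\in\mathcal X}\int\langle y,x\rangle\le e^{v/2}+\varepsilon\max_je^{c_j}.
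\]
Let $v'=v+1/(2n)$, and take $\varepsilon$ so small that the right side is at most $e^{v'/2}$. Taking $\alpha$ to be a point mass shows that a minimizer $x$ satisfies $e^{c_j}\int qx_j\le e^{v'/2}$ for all $j$ and all $q\in\cQ_j$. Define $m_j=-\log x_j-c_j+v'/2$. Then \eqref{eq:valid} holds. Since $x(w)\in\mathcal S$, the left side of \eqref{eq:growth} is at most $v'$.

\emph{Step 4: measurability.} The same functions satisfy \eqref{eq:growth} for all weights bounded by $e^{1/(4n)}\mu_j$, since its left side then increases by at most $1/(2n)$. Countably many such neighborhoods cover the positive weight vectors, and $\{f(\bX_i)\}_{f\in\cF}$ takes countably many values. We can thus use one solution on each cell of a countable measurable partition. \qed

\subsection*{B. Proof of Theorem \ref{thm:upper}}

The quantity $\sum_\sigma\lambda\log\sum_f\exp\{S_i^\sigma(f)/\lambda\}$ is at most $2\lambda\log|\cF|$ at $i=0$. Its increment at step $i$ is the left side of \eqref{eq:growth} at $w=W_i$. With $v$ as in Supplementary Material A, every data set therefore satisfies
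\begin{equation}\label{eq:total}
n(A_n^++A_n^-)\le2\lambda\log|\cF|+nv+1 .
\end{equation}
By \eqref{eq:valid} and iterated conditioning, $E\exp\{-\sum_im_i^\sigma(W_i,f_0)\}\le1$ whenever $f_0$ is a candidate for the sign $\sigma$. Since $nA_n^\sigma\ge S_n^\sigma(f_0)$, Markov's inequality gives, for every real $z$,
\begin{equation}\label{eq:markov}
\pr\{nA_n^\sigma-\sigma nh\fF_n(f_0)\le-z\}\le e^{-z}.
\end{equation}

For (a), the two numbers $y_\sigma=A_n^\sigma-\sigma h\fF_n(f_0)+z/n$ are positive with probability at least $1-2e^{-z}$. On this event,
\[
2h|\widetilde\theta_n-\fF_n(f_0)|=|y_+-y_-|\le y_++y_-=A_n^++A_n^-+2z/n .
\]
The second inequality in (a) follows from \eqref{eq:total}.

For (b), selecting the other sign implies $A_n^\sigma\le A_n^{-\sigma}$. By \eqref{eq:total}, it then implies $nA_n^\sigma\le\lambda\log|\cF|+(nv+1)/2$. Apply \eqref{eq:markov} with $h=0$. \qed

\subsection*{C. Proof of Lemma \ref{lem:compare}}

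Let $\Gamma(\pi)=1-\int G_\pi$. On $\{\bar q_\pi>0\}$, put $\ell=q/\bar q_\pi$, so that $E_\pi\ell=1$. Define $\phi(\ell)=1-a+a\ell-\ell^a$. Then
\[
(1-a)(\sqrt\ell-1)^2\le\phi(\ell)\le(1-a)(\ell\log\ell-\ell+1).
\]
The first inequality is the weighted arithmetic--geometric mean inequality $\ell^a\le(2a-1)\ell+2(1-a)\sqrt\ell$. The second follows from $\ell^{a-1}\ge1-(1-a)\log\ell$.

With $x=E_\pi\ell^a\in[0,1]$, we have $G_\pi=\bar q_\pi x^{1/a}$ and $1-x=E_\pi\phi(\ell)$. Since $1-x\le1-x^{1/a}\le(1-x)/a$,
\begin{equation}\label{eq:gamma}
\frac\lambda2V(\pi)\le\int\bar q_\pi E_\pi\phi(\ell)\le\Gamma(\pi)\le\lambda I(\pi).
\end{equation}
Moreover, $G_\pi\le\bar q_\pi$ implies $\int(\sqrt{\bar q_\pi}-\sqrt{G_\pi})^2\le\Gamma(\pi)$. Expanding the square in the definition gives
\[
\Delta_\lambda=\int(\sqrt{G_{\pi_+}}-\sqrt{G_{\pi_-}})^2+\Gamma_++\Gamma_- .
\]
By the triangle inequality in $L_2(\nu)$,
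\begin{equation}\label{eq:parts}
\Gamma_++\Gamma_-\le\Delta_\lambda,\qquad H^2(\bar q_+,\bar q_-)\le3\Delta_\lambda,\qquad\Delta_\lambda\le3H^2(\bar q_+,\bar q_-)+4(\Gamma_++\Gamma_-).
\end{equation}
The lemma follows from \eqref{eq:gamma} and \eqref{eq:parts}. \qed

\subsection*{D. Proofs of Theorems \ref{thm:average} and \ref{thm: test} and Corollary \ref{cor:coef}}

Here $\lambda=1/(s\log p)$ and $n$ is large. Define $\varepsilon$ by $K(2\varepsilon)^\gamma=n^{-4}$. For a constant $C_1\ge2$, every nonempty subset of $\cU$ contains an $\varepsilon$-net of itself, in the supremum norm, with at most $n^{C_1-2}$ points.

\subsubsection*{Upper bounds}

Round the entries of $\bbeta$ toward zero to multiples of $\varepsilon/(2s)$, and call the result $\bbeta'$. Let $f'(\bm x)$ be the point of a fixed net of $\cU$ that is nearest to $\bbeta'^\top\bm x$. Then $\|f'(\bX)-f_0(\bX)\|_\infty\le2\varepsilon$. The class $\cF$ of all such $f'$ satisfies Condition~\ref{c:finite}, and $|\cF|\le\{p(4s/\varepsilon+1)\}^{sr}$. Hence $\lambda\log|\cF|\le C$.

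Condition on $\bX_1,\dots,\bX_n$. By Condition~\ref{c:holder}, each conditional density is within $L_1$ distance $n^{-4}$ of a member of $\cQ\{f'(\bX_i)\}$. The law of $(W_1,\dots,W_n)$ is therefore within total variation distance $n^{-3}$ of a rounded law, to which Theorem~\ref{thm:upper} applies with $f'$.

Choose $h$ with $b_\lambda(h)+1/(nh)\le R_n(\lambda)+n^{-1/2}$, noting that $b_\lambda(h)\ge0$. Integrating the tail bound in Theorem~\ref{thm:upper}(a) gives $E|\widetilde\theta_n-\fF_n(f')|\le C\{R_n(\lambda)+n^{-1/2}\}$ under the rounded law. After truncation, passing to the true law adds at most $Cn^{-3}$. Also, $|\fF_n(f')-\fF_n(f_0)|\le n^{-4}$ and $E|\fF_n(f_0)-\theta_0|\le Cn^{-1/2}$. This proves the upper bound on the risk in Theorem~\ref{thm:average}, and Markov's inequality gives an interval of the required length.

For Theorem~\ref{thm:test}(a), construct $\cF_\sigma$ in the same way from a net of $\cU_\sigma$, and apply Theorem~\ref{thm:upper}(b).

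For Corollary~\ref{cor:coef}, round $\theta$ to a point $\theta'$ of a net of $\Theta$, and round the other indices as above. Run the test for each pair of net points with $n\kappa_\lambda>C\log n$. Output a net point that loses no test, or an arbitrary point if there is none. For large $C$, a union bound under the rounded law shows that $\theta'$ loses no test with probability at least $1-1/n$. Under the true law, this probability is at least $1-2/n$. On that event, the output was not tested against $\theta'$, so it is within $\Omega_\lambda(C\log n/n)$ of $\theta'$. Point masses show that $\kappa_\lambda(\theta,\theta')\le n^{-4}$, so $|\theta-\theta'|$ obeys the same bound.

\subsubsection*{Hiding a mixing variable among the covariates}

\begin{lemma}\label{lem:hide}
Under Conditions \ref{c:convex}, \ref{c:holder} and \ref{c:dim}, there is a constant $c_0\in(0,1/400]$ for which the following holds for all large $n$. Let $\pi_\sigma$ be mixing distributions with $\pi_\sigma(u\in\cU_\sigma)=1$, and let $\rho\in(0,1]$ satisfy $n\rho\Delta_\lambda(\pi_+,\pi_-)\le c_0$. Then there are finite families $\cP_+,\cP_-\subset\cP(s,p)$ such that:
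\begin{enumerate}
\item[(i)] the averages of $P^n$ over the two families are within total variation distance $0.1$;
\item[(ii)] $\theta_0$ takes one value $\theta_\sigma$ on $\cP_\sigma$, and $\theta_+-\theta_-\ge\rho D(\pi_+,\pi_-)-2n^{-4}$;
\item[(iii)] if $\rho=1$, then $f_0(\bX)\in\cU_\sigma$ almost surely throughout $\cP_\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: reducing the support.} This step is performed only when Condition~\ref{c:dim}(b) is used. Replace each atom $(u,q)$ of $\pi_\sigma$ by $(u',q')$, where $u'$ is a nearest point in a net of $\cU_\sigma$, $q'\in\cQ(u')$ and $\|q-q'\|_1\le n^{-4}$. Let $G$ and $G'$ be the tempered mixtures before and after this change. We have
\[
|G^a-G'^a|\le E|q-q'|^a\le(E|q-q'|)^a .
\]
The $L_{1/a}(\nu)$ norms of $G^a$ and $G'^a$ thus differ by at most $n^{-4a}\le n^{-2}$. Both norms lie in $[0,1]$, so $|\int G-\int G'|\le2n^{-2}$.

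Next, merge atoms with the same $u'$ by averaging their densities. This is allowed by convexity. It leaves the ordinary mixture unchanged and, by concavity of $q^a$, it can only increase $G'$. The new $\pi_\sigma$ has at most $n^{C_1-2}$ atoms. Its value of $E_{\pi_\sigma}T$ has moved by at most $n^{-4}$, and its ordinary mixture by at most $n^{-2}$ in Hellinger distance. By \eqref{eq:parts}, with or without this step,
\begin{equation}\label{eq:budget}
n\rho\Gamma_\sigma\le c_0+2/n,\qquad(n\rho)^{1/2}H(\bar q_+,\bar q_-)\le(3c_0)^{1/2}+2/n .
\end{equation}

\emph{Step 2: the design.} Let $N=\lfloor p/(2rs)\rfloor$, and fix an atom $(u_*,q_*)$. For one observation, independently draw a block $L$ uniformly from $\{1,\dots,s\}$ and an indicator $B$ with mean $\rho$. If $B=1$, draw independent atoms $(u_k^\sigma,q_k^\sigma)\sim\pi_\sigma$ for $k=1,\dots,N$ and both signs. If $B=0$, set all these atoms equal to $(u_*,q_*)$. Let $\bX$ list the $2sN$ vectors $1(L=l)\,u_k^\sigma$, padded with zeros.

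For a sign $\sigma$ and $\bm k\in\{1,\dots,N\}^s$, draw $W$ from $q^\sigma_{k_L}$. Put
\[
f_0(\bX)=\sum_{l=1}^s1(L=l)\,u^\sigma_{k_l}=u^\sigma_{k_L}.
\]
This function is linear in $\bX$, with $s$ coefficients equal to one for each index. The conditional density of $W$ given $\bX$ is a finite mixture of members of $\cQ\{f_0(\bX)\}$, so \eqref{eq:model} holds. Let $\cP_\sigma$ consist of these laws as $\bm k$ varies. Properties (ii) and (iii) follow, since $\theta_\sigma=\rho E_{\pi_\sigma}T+(1-\rho)T(u_*)$.

To prove (i), we may reveal $L$, $B$ and all the atoms for every observation. Let $\mathbb M_\sigma$ be the law of the enlarged sample, averaged over $\bm k$. Let $\mathbb N_\sigma$ be the law under which $W$ is instead drawn from $\bar q_\sigma$ when $B=1$, independently of the atoms. The squared Hellinger distance between $\mathbb N_+$ and $\mathbb N_-$ is at most $n\rho H^2(\bar q_+,\bar q_-)$. By \eqref{eq:budget}, their total variation distance is below $0.09$. It remains to show that the total variation distance between $\mathbb M_\sigma$ and $\mathbb N_\sigma$ tends to zero, uniformly in $\pi_\sigma$ and $\rho$. We now drop the sign and write $\ell=q(W)/\bar q(W)$.

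\emph{Step 3: bounded likelihood ratios.} Under Condition~\ref{c:dim}(a), $\ell\le K$. By \eqref{eq:gamma},
\[
\chi:=\int\bar q\,E_\pi(\ell-1)^2\le4KV\le8K\Gamma/\lambda .
\]
Choose $c_0\le\zeta/(16K)$. Then \eqref{eq:budget} gives $n\rho\chi/s\le\zeta\log p$. Suppose that $\bm k$ and $\bm k'$ agree in $O$ coordinates. Under $\mathbb N$, the product of their likelihood ratios for one observation has mean $1+\rho\chi O/s$. For independent uniform $\bm k$ and $\bm k'$, the overlap $O$ is binomial with parameters $s$ and $1/N$. Since $s/N\le4rp^{-2\zeta}$,
\[
E_{\mathbb N}\Bigl(\frac{d\mathbb M}{d\mathbb N}\Bigr)^2=E(1+\rho\chi O/s)^n\le\exp\Bigl(\frac sNe^{n\rho\chi/s}\Bigr)\le\exp(4rp^{-\zeta})\to1 .
\]
This proves (i) in case (a).

\emph{Step 4: general likelihood ratios.} Assume Condition~\ref{c:dim}(b). Given the labels $(L_i,B_i)$, both $\mathbb M$ and $\mathbb N$ are products over the blocks. The likelihood ratio of block $l$ is $N^{-1}\sum_k\Lambda_k$, where
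\[
\Lambda_k=\prod_{i:\,L_i=l,\ B_i=1}q_{ik}(W_i)/\bar q(W_i).
\]
Under $\mathbb N$, given the labels and the $W_i$, the $\Lambda_k$ are independent and identically distributed with mean one. Split each according to whether it exceeds $N^{1/2}$. Bounding the lower part by its conditional second moment and the upper part by its mean gives
\[
E_{\mathbb N}\Bigl|N^{-1}\sum_k\Lambda_k-1\Bigr|\le N^{-1/4}+2\pr_1(\Lambda_1>N^{1/2}),
\]
where $\pr_1$ is the law under which $W_i$ is drawn from $q_{i1}$. Total variation is subadditive over products. The distance between $\mathbb M$ and $\mathbb N$ is therefore at most
\begin{equation}\label{eq:cover}
sN^{-1/4}+s\,\pr_1(\Lambda_1>N^{1/2}).
\end{equation}
The first term tends to zero, because $s\le n$ and $\log N=\{1-o(1)\}\log p$.

Put $\tau=1/(C_1\log n)$, so that $1-a\le\tau\le1$. An atom of mass $x$ has $\ell\le1/x$. Thus $\ell>e^{1/\tau}=n^{C_1}$ is possible only for atoms of mass below $n^{-C_1}$, and by Step 1 their total mass is at most $n^{-2}$. The probability that some factor of $\Lambda_1$ exceeds $e^{1/\tau}$ is then at most $1/(sn)$.

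Let $\psi(\ell)=\ell^{1+\tau}1(\ell\le e^{1/\tau})-(1+\tau)\ell+\tau$. The functions $\psi$ and $\phi$ vanish at $\ell=1$, together with their first derivatives. For $0<\ell<e^{1/\tau}$,
\[
\frac{\psi''(\ell)}{\phi''(\ell)}=\frac{\tau(1+\tau)}{a(1-a)}\,\ell^{\tau+1-a}\le\frac{8e^2\tau}{\lambda}\le\frac{60\tau}{\lambda}.
\]
For $\ell>e^{1/\tau}$, we have $\psi(\ell)<0\le\phi(\ell)$. Hence $\psi\le60\tau\phi/\lambda$ everywhere, and \eqref{eq:gamma} gives
\[
E_\pi\int q\,\ell^\tau1(\ell\le e^{1/\tau})=1+\int\bar q\,E_\pi\psi(\ell)\le1+60\tau\Gamma/\lambda .
\]
Each observation contributes a factor to $\Lambda_1$ with probability $\rho/s$, independently of the others. Apply Markov's inequality to $\Lambda_1^\tau$ on the event that no factor exceeds $e^{1/\tau}$. This yields
\[
\pr_1(\Lambda_1>N^{1/2})\le\frac1{sn}+\exp\Bigl(-\frac\tau2\log N+60\tau\,n\rho\Gamma\log p\Bigr)
\le\frac1{sn}+\exp\Bigl(-\frac{\log p}{4C_1\log n}\Bigr),
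\]
where we used \eqref{eq:budget} and $60c_0\le0.15$. Since $s\le n$ and $\log p/(\log n)^2\to\infty$, the second term of \eqref{eq:cover} also tends to zero.
\end{proof}

\subsubsection*{Lower bounds}

If $n\kappa\le c_0/2$, some pair in \eqref{eq:kappa} has $n\Delta_\lambda\le c_0$. Lemma~\ref{lem:hide} with $\rho=1$ then proves Theorem~\ref{thm:test}(b). For Corollary~\ref{cor:coef}, we may assume $\Omega_\lambda(c/n)>0$. Choose two values with $n\kappa_\lambda\le c$ that are more than $2\Omega_\lambda(c/n)/3$ apart. Apply Theorem~\ref{thm:test}(b) to the test that selects the value nearer to the estimator.

For Theorem~\ref{thm:average}, suppose first that $R=R_n(\lambda)\ge n^{-1/2}$. Taking $h=2/(nR)$ in \eqref{eq:rate} shows that $b_\lambda(h)\ge R/2$. Some pair therefore satisfies $D-nR\Delta_\lambda/2\ge R/4$. With $\rho=\min\{1,c_0/(n\Delta_\lambda)\}$, we get $\rho D\ge c_0R/2$. Lemma~\ref{lem:hide} gives two mixtures within total variation distance $0.1$ whose targets differ by at least $c_0R/4$.

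If $R<n^{-1/2}$, choose atoms $(u,q)$ and $(u',q')$ with $T(u)\ne T(u')$. Draw one of them for each observation, record its index in the first $r$ covariates, and draw $W$ from its density. Let the probability of the first atom be $1/2+cn^{-1/2}$ or $1/2-cn^{-1/2}$. For small $c$, the two $n$-sample laws are within total variation distance $0.1$, and their targets differ by a constant multiple of $n^{-1/2}$.

In both cases, the targets differ by some $\delta\ge c\{n^{-1/2}+R_n(\lambda)\}$. Every estimator errs by at least $\delta/2$ with probability at least $0.45$ under one of the two mixtures. An interval with 95\% coverage contains both targets with probability at least $0.8$ under either mixture. This proves the lower bounds in Theorem~\ref{thm:average}. \qed

\subsection*{E. Proofs for the Case Studies}

We write $\Delta=\Delta_\lambda(\pi_+,\pi_-)$ and use four facts.
\begin{enumerate}
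\item[(F1)] If $D\le\Phi(\Delta)$ for all pairs, where $\Phi$ is concave on $[0,\infty)$ with $\Phi'(1/n)>0$, then $b_\lambda(h)+1/(nh)\le\Phi(1/n)$ for $h=1/\Phi'(1/n)$. This is the tangent line inequality.
\item[(F2)] For every pair, $R_n(\lambda)\ge\rho|D|$ with $\rho=\min\{1,1/(n\Delta)\}$. Indeed, $b_\lambda(h)\ge\max(0,|D|-\Delta/h)\ge\rho|D|-1/(nh)$.
\item[(F3)] Some atom $(u',q')$ of $\pi_+$ has $H^2(q',\bar q_+)\le V_+$. By the triangle inequality and Lemma~\ref{lem:compare}, it satisfies $E_{\pi_\sigma}H^2(q,q')\le30\Delta/\lambda$ for both signs.
\item[(F4)] For every density $q'$, $I(\pi)\le E_\pi\int q\log(q/q')$.
\end{enumerate}

\begin{proof}[Proof of Proposition \ref{prop:m}]
Take $W=\bZ$ and no covariates, and regard each $f\in\cF$ as a constant function. Set $T=\fF$ and
\[
\cQ(f)=\{q\in\mathcal D:\ \|\nabla M_q(f)\|\le K\varepsilon\},
\]
discarding the $f$ for which this set is empty. The set is convex because $\nabla M_q(f)$ is affine in $q$. If $\|f-f_0\|\le\varepsilon$, then the true density lies in $\cQ(f)$ and $|\fF(f)-\fF(f_0)|\le K\varepsilon$.

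Fix a pair $\pi_\pm$, and let $(f',q')$ be the atom in (F3). For any atom $(f,q)$, write $H=H(q,q')$. Strong concavity gives
\[
\|f-f'\|/K\le\|\nabla M_q(f)-\nabla M_q(f')\|\le2K\varepsilon+KH^{\gamma_1}.
\]
Let $v=\{\nabla^2M_{q'}(f')\}^{-1}\nabla\fF(f')$, so that $\|v\|\le K^2$. Expanding $\nabla M_q$ and $\fF$ along the segment from $f'$ to $f$, we obtain
\[
\bigl|\fF(f)-\fF(f')-\langle v,\nabla M_q(f)-\nabla M_q(f')\rangle\bigr|\le C(H^{\gamma_2}+\|f-f'\|)\|f-f'\| .
\]
Since $H\le\sqrt2$, $\varepsilon\le1$ and $\gamma_2\le\gamma_1$, it follows that
\[
\bigl|\fF(f)-\fF(f')+\langle v,\nabla M_q(f')\rangle\bigr|\le C(\varepsilon+H^{\gamma_1+\gamma_2}).
\]
Average over $\pi_+$ and over $\pi_-$, and subtract. The linear terms differ by at most $K^3H(\bar q_+,\bar q_-)^{\gamma_1}$, because both mixtures lie in $\mathcal D$. By Lemma~\ref{lem:compare}, (F3) and Jensen's inequality,
\[
D\le C\{\Delta^{\gamma_1/2}+(\Delta/\lambda)^{(\gamma_1+\gamma_2)/2}+\varepsilon\}.
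\]
Apply (F1), and integrate the tail bound in Theorem~\ref{thm:upper}(a).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dich}]
Conditions \ref{c:convex} and \ref{c:holder} hold with $T(\theta,\eta)=\theta$. By regularity and compactness, $\|u-u'\|$, $\|q_u-q_{u'}\|$ and $H(q_u,q_{u'})$ agree up to constant factors. Let $\pi_-$ and $\pi_+$ have coefficients $\theta_0$ and $\theta_0+\delta$, where $\delta>0$ is small. Write $\kappa=\kappa_\lambda(\theta_0,\theta_0+\delta)$.

Take $u'=(\theta',\eta')$ from (F3), and let $v^\top$ be the first row of the pseudoinverse of the Jacobian of $q_u$ at $u'$. Its norm is uniformly bounded, and
\[
\theta-\theta'=v^\top(q_u-q_{u'})+O\{H^2(q_u,q_{u'})\}.
\]
Averaging and subtracting give $\delta\le C(\Delta^{1/2}+\Delta/\lambda)$. Hence $\kappa\ge c\min(\delta^2,\lambda\delta)$. By Theorem~\ref{thm:test}(a), root-$n$ testing is possible if $s\log p=O(n^{1/2})$.

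In case (a), write $\partial_\theta q_{\theta_0,\eta_*}=\sum_kc_kq_{\theta_0,\eta_k}$ as a finite sum. Summing over the outcomes shows that $\sum_kc_k=0$. Let $\pi_-$ put mass $\delta\max(c_k,0)$ on $\eta_k$, and let $\pi_+$ put mass $\delta\max(-c_k,0)$ on $\eta_k$. The two remaining masses are equal, and we put them on $\eta_*$. Then
\[
\bar q_+-\bar q_-=\delta\,\partial_\theta q_{\theta_0,\eta_*}-\delta\sum_kc_kq_{\theta_0,\eta_k}+O(\delta^2)=O(\delta^2).
\]
By (F4), applied with the atom at $\eta_*$, we have $I_\pm=O(\delta)$. Lemma~\ref{lem:compare} gives $\kappa\le C(\delta^4+\lambda\delta)$. Suppose that $s\log p/n^{1/2}$ is unbounded and that $\delta$ is a fixed multiple of $n^{-1/2}$. Then $n\kappa\to0$ along a subsequence, and Theorem~\ref{thm:test}(b) rules out root-$n$ testing.

In case (b), let $\Pi$ be the orthogonal projection onto $\mathcal V^\perp$. By compactness, $\|\Pi\partial_\theta q_{\theta_0,\eta}\|\ge c_1>0$ for all $\eta$. We have $\Pi(\bar q_+-\bar q_-)=\delta E_{\pi_+}\Pi\partial_\theta q_{\theta_0,\eta}+O(\delta^2)$. By (F3), $E_{\pi_+}\|\eta-\eta'\|\le C(\Delta/\lambda)^{1/2}$. Therefore
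\[
C\Delta^{1/2}\ge\|\Pi(\bar q_+-\bar q_-)\|\ge\delta\{c_1-C(\Delta/\lambda)^{1/2}-C\delta\}.
\]
For small $\delta$, this implies $\kappa\ge c\min(\delta^2,\lambda)$. Theorem~\ref{thm:test}(a) completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:edge}]
Let $k=\lceil\lambda^{-1/2}\rceil$, so that $k\le2\lambda^{-1/2}$ and $k\delta\le1$. Let $g$ be the standard exponential density. Write $g^x=g(\cdot-x)$, and use the same notation for shifts of $g_\sigma=E_{\pi_\sigma}g^\eta$. With coefficient $\theta$ under $\pi_-$ and $\theta+\delta$ under $\pi_+$,
\[
H^2(\bar q_+,\bar q_-)=\tfrac12H^2(g_+,g_-)+\tfrac12H^2(g_+^\delta,g_-)\ge\tfrac14H^2(g_+,g_+^\delta).
\]
For $0\le x\le1$, we have $H^2(g,g^x)=2(1-e^{-x/2})\ge x/2$. Some atom satisfies $H^2(g^\eta,g_+)\le V_+$. The triangle inequality, shift invariance and Lemma~\ref{lem:compare} give
\[
(k\delta/2)^{1/2}\le H(g^\eta,g^{\eta+k\delta})\le2V_+^{1/2}+kH(g_+,g_+^\delta)\le Ck\Delta^{1/2}.
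\]
Thus $\Delta\ge c\delta/k$, which is the lower bound.

For the upper bound, let both mixing distributions put mass $Ze^{-j\delta}(2j-1)/k^2$ on $\eta=j\delta$ for $j=1,\dots,k$. Here $Z\in[1,e]$ is a normalizing constant. For $y\ge0$,
\[
g_+(y)^{1/2}=Z^{1/2}e^{-y/2}\min(1,\lfloor y/\delta\rfloor/k).
\]
Consequently,
\[
|g_+(y)^{1/2}-g_+^\delta(y)^{1/2}|\le Ce^{-y/2}\bigl[k^{-1}1\{y\le(k+1)\delta\}+\delta\bigr],
\]
and $H^2(\bar q_+,\bar q_-)\le C\delta/k$. Since $\int g^\eta\log(g^\eta/g)=\eta$, (F4) gives $I_\pm\le k\delta$. By Lemma~\ref{lem:compare}, $\Delta\le C(\delta/k+\lambda k\delta)\le C\delta\lambda^{1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:itr}]
Conditions \ref{c:convex} and \ref{c:holder} hold, and $T$ is not constant. By Theorem~\ref{thm:average}, it suffices to bound $R_n(\lambda)$ when $\lambda t^2=1/n$.

The union of the sets $\cQ(u)$ is a convex set of probability vectors with entries at least $1/16$. On this set, $u$ is a smooth function $u(q)$. Taylor expansion at $\bar q_\pi$ gives $\|E_\pi u-u(\bar q_\pi)\|\le CV(\pi)$. For $x=u_1-u_0$, it also gives $\mathrm{var}_\pi(x)\le CV(\pi)$.

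By \citet[Chapter 6, Theorem 2.4]{dvl93}, there is a function $g_t$ with Lipschitz derivative such that $\|g-g_t\|_\infty+t^2\|g_t''\|_\infty\le C\omega_2(g,t)$ on $[-1/2,1/2]$. It follows that
\[
|E_\pi g(x)-g(E_\pi x)|\le C\omega_2(g,t)\{1+V(\pi)/t^2\}.
\]
Since $g$ is Lipschitz, Lemma~\ref{lem:compare} gives
\[
D\le C\bigl[\Delta^{1/2}+\Delta/\lambda+\omega_2(g,t)\{1+\Delta/(\lambda t^2)\}\bigr].
\]
The upper bound follows from (F1).

For the lower bound, we use two pairs. Each has $\bar q_+=\bar q_-$ and $I_\pm\le Ct^2$, and hence $n\Delta\le C$. Let $\xi$ be a random sign.

In the first pair, the propensity is $1/2$ and $u=((1-x)/2,(1+x)/2)$. We take $x=x_0+\xi y$ under $\pi_+$ and $x=x_0$ under $\pi_-$, where $0\le y\le t$. Then $2D=g(x_0+y)-2g(x_0)+g(x_0-y)$. Taking the supremum in (F2) gives $R_n(\lambda)\ge c\,\omega_2(g,t)$.

In the second pair, $\pi_-$ has $u=(1/2-\xi t/8,\,1/2+\xi t/8)$ and propensity $1/2+\xi t/8$. Under $\pi_+$, the propensity is $1/2$, and both coordinates of $u$ are raised by $t^2/32$. Both mixtures have propensity $1/2$ and outcome means $1/2+t^2/32$. The law of $u_1-u_0$ is the same under $\pi_+$ and $\pi_-$, so $D=t^2/32$. By (F2), $R_n(\lambda)\ge ct^2$.
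\end{proof}

\end{document}
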